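# Newton and $LDL^T$ Directions with Random Step Lengths: A Polynomial Iteration Bound for Convex Polynomial Programs of Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point codes for nonlinear programming apply Newton's method to the ordinary logarithmic barrier. A semidefinite constraint can be passed to them through the pivots of its $LDL^T$ factorization. The classical complexity theory for such methods needs self-concordance, which already fails for the constraint $x^4\le 1$. We prove that for convex polynomial data of fixed degree neither the barrier nor the search direction has to be changed: it is enough to randomize the step length when the line search stalls. Assuming a strictly feasible start, a nonempty bounded solution set and the usual safeguard on the multipliers, we: (i) identify an affine invariant substitute for self-concordance, (ii) show that random step lengths quickly leave regions where the Hessian badly underestimates the curvature along the search direction, and (iii) bound the expected number of iterations by the classical $\sqrt n\,\ln(1/\epsilon)$ estimate times a polynomial in the number of variables. This polynomial depends only on the degree of the data, and its exponent is large. In particular, Newton's method with these step lengths minimizes every convex polynomial of fixed degree with bounded level sets in an expected number of iterations polynomial in the dimension and in $\ln(1/\epsilon)$. With Armijo backtracking it can need exponentially many iterations on a sextic in two variables.

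**Key words.** Interior point method, $LDL^T$ factorization, Newton's method, convex polynomial, self-concordance, randomized line search.

**AMS subject classifications.** 65K05, 90C22, 90C25, 90C51, 90C60

## 1. Introduction

We consider convex programs of the form

$$
\min_{x\in\mathbb R^m}\ f_0(x)\quad\text{s.t.}\quad G(x)\succeq 0, \tag{1}
$$

where $f_0$ is a convex polynomial and $G:\mathbb R^m\to\mathbb S^n$ is a polynomial map that is concave in the semidefinite order. Affine data give a semidefinite program (SDP). A diagonal $G$ gives a nonlinear program (NLP) with $n$ polynomial constraints. We allow $n=0$, which is unconstrained minimization.

Let $d_{[i]}(X)$ be the $i$th pivot in the $LDL^T$ factorization of $X\succ0$. Fletcher [4] used these pivots to express semidefiniteness by scalar constraints, and Benson and Vanderbei [2] passed such constraints to a general NLP interior point code. Raghunathan and Biegler [19] derived the resulting $LDL^T$ direction for SDPs in closed form and showed that it costs no more than the standard directions. They did not bound the number of iterations. The appeal of this approach is that one general purpose method [5, 22] handles the matrix constraint together with any other nonlinearity. For (1), that method takes Newton steps toward the minimizers of

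$$
f_\mu(x):=\frac{f_0(x)}{\mu}-\sum_{i=1}^n\ln d_{[i]}(G(x))=\frac{f_0(x)}{\mu}-\ln\det G(x) \tag{2}
$$

for decreasing $\mu>0$. The question we address is whether these steps can solve (1) in polynomially many iterations.

The theory of Nesterov and Nemirovskii [18] gives such a bound when $f_\mu$ is self-concordant; see also the relative Lipschitz condition of Jarre [11]. These conditions make the Hessian at one point a reliable model nearby. Polynomial data need not satisfy them. For example, the second derivative of $-\ln(1-x^4)$ vanishes at $0$, so no positive multiple of this function is self-concordant.

The difficulties outside this theory are well documented. Gilbert, Gonzaga and Karas [6] exhibit badly behaved central paths. Mascarenhas [15] and Jarre and Toint [12] exhibit failures of Newton's method with line searches. On the positive side, Karimireddy, Stich and Jaggi [14] prove linear convergence under an assumption of Hessian stability. Hinder and Ye [10] give bounds for barrier methods that depend on Lipschitz constants and on a power of $1/\epsilon$. Hamad and Hinder [8] recently proposed an adaptive method for convex constraints, again motivated by the lack of self-concordance.

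Convex polynomial programs can be solved efficiently by other means. These include the ellipsoid method (see Slot, Steurer and Wiedmer [20]), universal barriers accessed by sampling [1], reformulations for special structures [18], and fourth-order methods for quartics [17]. Each of them changes the algorithm or the formulation. We know of no earlier polynomial bound for the ordinary Newton directions of (2), even when $n=0$.

### 1.1. Scope and contributions

We make the following assumptions.

- **(A1)** $f_0$ and the entries of $G$ are polynomials of degree at most $q$, where $q\ge1$.
- **(A2)** $\Omega$ is a convex connected component of $\{x: G(x)\succ0\}$. On $\Omega$, $f_0$ is convex and $G$ is concave.
- **(A3)** The set of minimizers of $f_0$ over the closure of $\Omega$ is nonempty and bounded. The minimum value is $f_0^*$.

If $G$ is concave on all of $\mathbb R^m$ and (1) is strictly feasible, the closure of $\Omega$ is the feasible set of (1).

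Our method, Algorithm 2, moves $x$ only along $LDL^T$ directions. Its multipliers are arbitrary, subject to staying within a factor $\kappa\ge1$ of $\mu/d_{[i]}(G(x))$. Each iteration forms one Newton matrix, at the current point, and solves one linear system. The matrix is not regularized or averaged.

**THEOREM 1.1.** *For every $q$ there are constants $C$ and $\gamma$, depending only on $q$, with the following property. Suppose (A1)–(A3) hold. Let $x^0\in\Omega$, $\mu^0>0$, $\epsilon>0$ and $E_0:=f_{\mu^0}(x^0)-\min f_{\mu^0}$. Then Algorithm 2 with $\vartheta=(n+1)^{-1/2}$ stops almost surely at a point $x\in\Omega$ with $f_0(x)-f_0^*\le\epsilon$. The expected number of iterations is at most*

$$
C\kappa^2\, m^{\gamma+2}\left(1+E_0+\sqrt{n+1}\,\ln\Big(2+\frac{(n+1)\mu^0}{\epsilon}\Big)\right). \tag{3}
$$

The expression in parentheses is the classical bound for self-concordant barriers. The factor in front involves no coefficient, Lipschitz constant or condition number. Degenerate solutions and singular Hessians are allowed.

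The proof replaces pointwise control of the Hessian by control over time. Suppose the Hessian badly underestimates the curvature along a search direction. We show that the product of the pivots of a shifted Hessian, expanded along that direction, then has a complex zero very near the current point. We draw the step length from a harmonic measure. Under this distribution, distant zeros cost almost nothing, and a nearby zero raises the expected logarithm of the product. The product is bounded, so the method cannot stall for long.

### 1.2. Organization of the paper

The search direction is recalled in §2, and §3 gives the property of $f_\mu$ that replaces self-concordance. The algorithm is stated in §4. The main argument is in §5, and §6 completes the proof of Theorem 1.1. Backtracking is shown to be exponentially slow in §7, and §8 concludes.

### 1.3. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The $k$th derivative of $f$ is the symmetric multilinear form $\nabla^kf(x)[u_1,\dots,u_k]$. We put $\psi(a):=a-1-\ln a\ge0$ for $a>0$. Functions on $\Omega$ take the value $+\infty$ outside $\Omega$. Every choice left open in an algorithm may depend measurably on the past, but not on random numbers that have yet to be drawn.

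We use two classical inequalities [3] for a polynomial $P$ of degree at most $R$ with $|P|\le1$ on $[-1,1]$. Markov's inequality gives $|P'|\le R^2$ on $[-1,1]$. Bernstein's inequality for ellipses gives $|P(t)|\le e$ for complex $|t|\le1/R$. Both extend to vector-valued polynomials, in any norm, by applying linear functionals.

## 2. $LDL^T$ Formulation

Put $c_{[i]}(x):=d_{[i]}(G(x))$ for $x\in\Omega$. A pivot is a Schur complement, so

$$
c_{[i]}(x)=\min\{v^TG(x)v:\ v_{[i]}=1,\ v_{[j]}=0\text{ for }j>i\}.
$$

Hence $c_{[i]}$ is concave. For $G(X)=X$ this is shown in [2] and in the proof of [19, Theorem 3.3]. The primal-dual conditions for a minimizer of (2) are

$$
\nabla f_0(x)-\sum_{i=1}^n z_{[i]}\nabla c_{[i]}(x)=0,\qquad c_{[i]}(x)z_{[i]}=\mu,\quad i=1,\dots,n. \tag{4}
$$

The $LDL^T$ direction $(\Delta x,\Delta z)$ is the Newton direction for (4). For an SDP at a primal feasible point, it is the direction of [19] with the equality constraints eliminated. Eliminating $\Delta z$ and dividing by $\mu$ gives

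$$
W\Delta x=-\nabla f_\mu(x),\qquad W:=\frac{\nabla^2f_0(x)}{\mu}+\sum_{i=1}^n\frac{c_{[i]}(x)z_{[i]}}{\mu}\,\nabla^2\big(-\ln c_{[i]}\big)(x). \tag{5}
$$

As in IPOPT [22], the multipliers are projected so that

$$
\kappa^{-1}\mu\le c_{[i]}(x)z_{[i]}\le\kappa\mu,\qquad i=1,\dots,n. \tag{6}
$$

The choice $\kappa=1$ gives the primal barrier direction.

**LEMMA 2.1.** *Under (A2) and (6), $\kappa^{-1}\nabla^2f_\mu(x)\preceq W\preceq\kappa\nabla^2f_\mu(x)$.*

*Proof.* Every Hessian in (5) is positive semidefinite, and replacing the weights $c_{[i]}z_{[i]}/\mu$ by $1$ gives $\nabla^2f_\mu(x)$. ∎

## 3. Derivatives of the Barrier Function

Let $f$ be a $C^\infty$ convex function on an open convex set $\Omega\subseteq\mathbb R^m$, with compact sublevel sets. For $x\in\Omega$, define the second difference

$$
S(x,u):=f(x+u)+f(x-u)-2f(x)\in[0,+\infty].
$$

Self-concordance compares the third derivative with the Hessian. We compare derivatives with $S$.

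**DEFINITION 3.1.** Such a function $f$ has *type $q$* if there are constants $C_1,C_2,\dots$ such that, whenever $S(x,u)\le1/16$,

$$
|\nabla^kf(x)[u,\dots,u]|\le C_k\,S(x,u)\qquad\text{for all }k\ge2, \tag{7a}
$$

$$
t^{2q}S(x,u)\le C_1\,S(x,tu)\qquad\text{for all }t\in[0,1]. \tag{7b}
$$

The definition is affine invariant and is preserved by addition. It allows $u^T\nabla^2f(x)u$ to vanish while $S(x,u)>0$.

**LEMMA 3.2.** *Under (A1)–(A3), $f_\mu$ has type $q$ for every $\mu>0$. Each constant $C_k$ depends only on $k$ and $q$.*

*Proof.* See Appendix A. ∎

Fix $\eta\in(0,1/16]$. The set $\{u:S(x,u)\le\eta\}$ is a compact, convex, symmetric neighborhood of $0$. It is therefore the unit ball of a norm, which we denote by $\|\cdot\|_x$. Since $f\to\infty$ at the boundary of $\Omega$, $\|u\|_x=1$ implies $S(x,u)=\eta$. Unlike the Hessian, this norm changes slowly with $x$.

**LEMMA 3.3.** *Let $x\in\Omega$.*

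*(a) If $\|u\|_x\le1$, then $f(x+u)\le f(x)+\nabla f(x)^Tu+\eta\|u\|_x$.*

*(b) If $\|y-x\|_x\le1/16$, then $\frac14\|u\|_x\le\|u\|_y\le4\|u\|_x$ for all $u$.*

*Proof.* The function $b(u):=f(x+u)-f(x)-\nabla f(x)^Tu$ is convex and nonnegative. It satisfies $b(0)=0$ and $b(u)+b(-u)=S(x,u)$. So $b\le\eta$ on the unit ball, and convexity gives (a).

Suppose $y=x+a$ with $\|a\|_x\le1/4$, and let $\|u\|_x\le1/4$. By (a),

$$
S(y,u)=b(a+u)+b(a-u)-2b(a)\le\eta .
$$

Hence $\|\cdot\|_y\le4\|\cdot\|_x$. If $\|a\|_x\le1/16$, then $\|a\|_y\le1/4$, and the same argument applies with $x$ and $y$ exchanged. ∎

## 4. Interior Point Method

We state the inner iteration for any $f$ of type $q$. It uses two integers supplied by Theorem 5.3. The exponent $\gamma$ depends only on $q$, and $R_0$ depends only on $q$ and the constants $C_k$. Given $\kappa\ge1$ and a tolerance $\beta\in(0,1]$, put

$$
R:=R_0m,\qquad \theta:=R^{-3},\qquad \eta:=\frac{\beta^2}{4\kappa^2R^{\gamma}}. \tag{8}
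$$

The random step lengths use independent copies of

$$
\xi:=\frac{Z^2}{4R^2+Z^2}\in[0,1),\qquad Z\text{ a standard Cauchy random variable}. \tag{9}
$$

---

**Algorithm 1** Newton iteration with random step lengths

**input** $f$, $x\in\Omega$, $\kappa$, $\beta$

**repeat**

1. Choose a symmetric $W$ with $\kappa^{-1}\nabla^2f(x)\preceq W\preceq\kappa\nabla^2f(x)$.
2. If $W\Delta x=-\nabla f(x)$ is solvable, take any solution, and **return** $x$ if $\kappa\,\Delta x^TW\Delta x\le\beta^2$. If it is not solvable, take $\Delta x$ with $W\Delta x=0$ and $\nabla f(x)^T\Delta x<0$.
3. Find $T>0$ with $\frac12\le\|T\Delta x\|_x\le1$.
4. By any line search, find $\alpha>0$ with $f(x+\alpha\Delta x)\le f(x+T\Delta x)$.
5. If $f(x+\alpha\Delta x)>f(x)-\eta$, draw $\xi$ and reset $\alpha:=\theta\xi T$.
6. Set $x:=x+\alpha\Delta x$.

---

We call a step *random* if $\alpha$ is reset in line 5, and *successful* otherwise. A successful step lowers $f$ by at least $\eta$. By Lemma 3.3(a), a random step stays in $\Omega$ and raises $f$ by at most $\theta\eta$.

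---

**Algorithm 2** $LDL^T$ interior point method with random step lengths

**input** $x^0\in\Omega$, $z^0>0$, $\mu^0>0$, $\kappa\ge1$, $\vartheta\in(0,1]$, $\epsilon>0$

Set $(x,z,\mu):=(x^0,z^0,\mu^0)$ and $\beta:=1/(8q^2)$.

**repeat**

1. Run Algorithm 1 on $f_\mu$ from $x$, with $W$ given by (5). Before each iteration, update $z$ in any way (for example along the last $\Delta z$) and project it onto the box (6).
2. If $2(n+1)\mu\le\epsilon$, **return** $x$. Otherwise set $\mu:=\mu/(1+\vartheta)$.

---

An *iteration* always means one pass through the loop of Algorithm 1.

**REMARK 4.1.** Line 3 of Algorithm 1 holds if $S(x,T\Delta x)\le\eta\le S(x,2T\Delta x)$, so $T$ can be found by doubling and halving. For $f=f_\mu$ there is an explicit first guess. Let $\pi_j$ be the coefficients of the polynomial (17) for the direction $\Delta x$. By (18), $1/\|\Delta x\|_x$ is within a factor depending only on $q$ of $\min_j(\eta/|\pi_j|)^{1/(j+2)}$. The number of evaluations of $f_\mu$ needed from this guess depends only on $q$.

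## 5. Conditioning of the Hessian along Random Steps

### 5.1. The step length distribution

**LEMMA 5.1.** *Let $\varphi$ be a polynomial of degree at most $R$ with no zero in $[0,1]$. If $\varphi$ has a complex zero of modulus at most $1/(32R^2)$, then*

$$
\mathbb E\ln|\varphi(\xi)/\varphi(0)|\ge\ln8-1 .
$$

*Proof.* Let $\operatorname{Re}\zeta>0$. The function $t\mapsto\ln|1-i\zeta t|$ is harmonic near the closed upper half-plane and has logarithmic growth. Poisson's formula at the point $i$ gives $\mathbb E\ln|1-i\zeta Z|=\ln|1+\zeta|$. Since $Z$ is symmetric,

$$
\mathbb E\ln|1+\zeta^2Z^2|=2\ln|1+\zeta|\ge\ln(1+|\zeta|^2).
$$

Put $\rho:=1/(2R)$ and let $r$ be a zero of $\varphi$. Then

$$
1-\frac{\xi}{r}=\frac{1+\rho^2(1-1/r)Z^2}{1+\rho^2Z^2}.
$$

Because $r\notin[0,1]$, the number $\rho^2(1-1/r)$ has a square root with positive real part. Therefore

$$
\mathbb E\ln|1-\xi/r|\ge\ln\big(1+\rho^2|1-1/r|\big)-2\ln(1+\rho).
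$$

Sum this over all zeros, with multiplicity. The subtracted terms total at most $2\rho R=1$. The other terms are nonnegative, and a zero with $|r|\le\rho^2/8$ contributes at least $\ln8$. ∎

### 5.2. Curvature along a line

The next lemma is a quantitative relative of a classical fact: where a Hessian has constant rank, the function is affine along the kernel directions [9]. The lemma assumes no gap in the spectrum, which is what keeps its bound polynomial in the dimension.

Given $B\ge2$ and an integer $a\ge1$, define

$$
\delta_{q+1}:=B^{-a},\qquad \delta_k:=\delta_{k+1}^{4k},\qquad \varepsilon_k:=\delta_{k+1}^2,\qquad k=q,\dots,1. \tag{10}
$$

Then $\delta_k\le\varepsilon_k$ and $\varepsilon_1\le\dots\le\varepsilon_q\le B^{-2}$.

**LEMMA 5.2.** *There is an integer $a$, depending only on $q$, for which the following holds for all $B\ge2$. Let $H(t)\succeq0$ be a $C^1$ family of matrices on $I:=[-1/B,1/B]$, and let $u$ be a vector. Put*

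$$
\omega(t):=u^TH(t)u,\qquad v_k(t):=(H(t)+\varepsilon_kI_m)^{-1}H(t)u .
$$

*Suppose that*

*(i) $|u|\le B$, $|H(t)|\le B$ and $|H'(t)u|\le B\sqrt{\omega(t)}$ on $I$;*

*(ii) $\max_{|s|\le t}\omega(s)\ge t^{2q-2}/B$ for $0<t\le1/B$;*

*(iii) for $k=1,\dots,q$ there is a vector polynomial $P_k$ of degree less than $k$ with $|v_k(t)-P_k(t)|\le B|Bt|^k$ on $I$.*

*Then $\omega(0)>\delta_1^2$.*

*Proof.* Write $X\lesssim Y$ if $X\le B^bY$ for an integer $b\ge0$ that depends only on $q$, and in particular not on $a$. Since $B\ge2$, this notation absorbs constants that depend on $q$.

Suppose $\omega(0)\le\delta_1^2$. We prove by induction on $k=1,\dots,q$ that, on $I$,

$$
|H(t)u|\lesssim\delta_k+|t|^k, \tag{11a}
$$

$$
\omega(t)\lesssim\varepsilon_k+t^{2k}. \tag{11b}
$$

We have $|H(0)u|\le\sqrt{B\omega(0)}\lesssim\delta_1$ and $|H'(t)u|\lesssim1$. This gives (11a) for $k=1$.

Assume (11a) for some $k$. Put $s:=\varepsilon_k^2$, so that $s\le1/B$ and $s^k=\delta_k$. Since $|v_k|\le|Hu|/\varepsilon_k$, hypothesis (iii) gives $|P_k|\lesssim\delta_k/\varepsilon_k$ on $[-s,s]$. The degree of $P_k$ is at most $k-1$. By rescaling and the equivalence of norms on polynomials of bounded degree,

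$$
|P_k(t)|\lesssim s^{-(k-1)}\delta_k/\varepsilon_k=\varepsilon_k\qquad\text{for }|t|\le1 .
$$

Using (iii) again, $|v_k(t)|\lesssim\varepsilon_k+|t|^k$ on $I$. Now $Hu=(H+\varepsilon_kI_m)v_k$ and $|v_k|\le|u|$. Hence

$$
\omega=(Hu)^Tv_k+\varepsilon_ku^Tv_k\lesssim(\varepsilon_k+|t|^k)^2+\varepsilon_k ,
$$

which proves (11b). By (i), it follows that $|H'(t)u|\lesssim\delta_{k+1}+|t|^k$. Integrating from $0$ gives (11a) for $k+1$.

For $k=q$, (11b) and (ii) give an integer $b\ge0$, independent of $a$, such that

$$
t^{2q-2}/B\le B^b\big(B^{-2a}+t^{2q}\big)\qquad\text{for }0<t\le1/B .
$$

Choose $a:=q(b+2)$ and $t:=B^{-(b+2)}$. The inequality becomes $1/B\le2B^{-b-4}$, which is false. ∎

### 5.3. Runs of flat directions are short

The following theorem places no restriction on how the directions are chosen. Its potential function is the logarithm of a Hessian determinant, as in volumetric methods [21]. Here the potential appears only in the analysis.

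**THEOREM 5.3.** *Let $f$ have type $q$. There are an integer $\gamma\ge1$, depending only on $q$, and an integer $R_0\ge128$, depending only on $q$ and the constants $C_k$, such that the following holds for $R=R_0m$, $\theta=R^{-3}$ and every $\eta\in(0,1/16]$.*

*Let $x^0\in\Omega$ and $x^{j+1}=x^j+\theta\xi_ju^j$ for $0\le j<\sigma$, where $\sigma\le R^2$. Here $\xi_j$ has the law (9) and is independent of the past. The event $\{j<\sigma\}$ and the vector $u^j$ are determined before $\xi_j$ is drawn. Suppose that, for all $j<\sigma$,*

$$
\tfrac12\le\|u^j\|_{x^j}\le1\qquad\text{and}\qquad (u^j)^T\nabla^2f(x^j)u^j\le\eta R^{-\gamma}. \tag{12}
$$

*Then $\mathbb E\,\sigma\le R^2/2$.*

*Proof.* Take $a$ from Lemma 5.2 and put $B:=R^8$. By (10), $\delta_1^2=R^{-\gamma}$ and $\varepsilon_1=R^{-g}$ for positive integers $\gamma$ and $g$ that depend only on $q$. This defines $\gamma$. Put $M:=g+q$.

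Below, $C$ denotes constants that depend only on $q$ and $C_1,\dots,C_{M+3}$. We take $R_0$ larger than $128$, than $qM$, and than each of the finitely many constants $C$ that occur.

*Step 1: a fixed coordinate system.* Write $\|\cdot\|:=\|\cdot\|_{x^0}$ and $U:=\{y:\|y-x^0\|\le1/16\}$. Lemma 3.3(b) and induction on $j$ give

$$
\|u^j\|\le4,\qquad\|x^j-x^0\|\le4j\theta\le1/32 .
$$

The statement is invariant under linear changes of variables. By John's theorem [13], we may therefore assume that $\|u\|\le|u|\le\sqrt m\,\|u\|$ for all $u$. By (7a), Lemma 3.3(b) and polarization,

$$
|\nabla^kf(y)[u_1,\dots,u_k]|\le C\eta\,\|u_1\|\cdots\|u_k\|\qquad(y\in U,\ 2\le k\le M+3). \tag{13}
$$

Put $\mathcal H(y):=\nabla^2f(y)/\eta$, and define

$$
\Phi(y):=\sum_{k=1}^q\ln\det\big(\mathcal H(y)+\varepsilon_kI_m\big)=\sum_{k=1}^q\sum_{i=1}^m\ln d_{[i]}\big(\mathcal H(y)+\varepsilon_kI_m\big).
$$

On $U$, the eigenvalues of these matrices lie in $[R^{-g},R]$. Hence

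$$
\max_U\Phi-\min_U\Phi\le qm(g+1)\ln R\le R\ln R\le R^2/2. \tag{14}
$$

We will show that each step with $j<\sigma$ raises $\Phi$ by at least $1$ in conditional expectation. Summing over $j$ then gives $\mathbb E\,\sigma\le\mathbb E[\Phi(x^\sigma)-\Phi(x^0)]$, and (14) finishes the proof.

Fix such a step and condition on the past. Write $y:=x^j$, $u:=u^j$, $H(t):=\mathcal H(y+tu)$ and $\omega(t):=u^TH(t)u$.

*Step 2: hypotheses (i) and (ii) of Lemma 5.2 hold.* We have $|u|\le4\sqrt m\le B$, and $|H(t)|\le C$ for $|t|\le\theta$. Fix $|t|\le\theta$ and a vector $v$ with $|v|=1$, and put

$$
\chi(s):=u^T\mathcal H(y+tu+sv)u,\qquad |s|\le1/64 .
$$

These points lie in $U$, so $0\le\chi\le C$ and $|\chi''|\le C$ by (13). Following Glaeser [7], we use $\chi(\pm s)\ge0$ to get

$$
|\chi'(0)|\le\chi(0)/s+Cs/2\qquad\text{for }0<s\le1/64 .
$$

Take $s=\sqrt{\chi(0)/C}/64$, or let $s\to0$ if $\chi(0)=0$. This gives $|\chi'(0)|\le65\sqrt{C\chi(0)}$. By the symmetry of the third derivative, $\chi'(0)=v^TH'(t)u$. Since $\chi(0)=\omega(t)$ and $v$ was arbitrary, (i) follows.

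For $0<t\le1/B$, (7b) and $\|u\|_y\ge1/2$ give

$$
(t/2)^{2q}\eta/C_1\le S(y,tu)\le t^2\eta\max_{|s|\le t}\omega(s).
$$

This proves (ii).

By (12), $\omega(0)\le\delta_1^2$. So Lemma 5.2 shows that hypothesis (iii) fails.

*Step 3: a determinant has a nearby zero.* Let $\widetilde H(t)$ be the Taylor polynomial of $H(t)$ at $0$ of degree $M$. By (13), for real $|t|\le\theta$,

$$
|H(t)-\widetilde H(t)|\le C|t|^{M+1}\le\varepsilon_1|t|^q .
$$

On this interval we therefore have

$$
(1-\theta)(H+\varepsilon_kI_m)\preceq\widetilde H+\varepsilon_kI_m\preceq(1+\theta)(H+\varepsilon_kI_m). \tag{15}
$$

Put $\varphi_k(t):=\det(\widetilde H(t)+\varepsilon_kI_m)$ and $\varphi:=\varphi_1\cdots\varphi_q$. The polynomial $\varphi$ is positive on $[-\theta,\theta]$ and has degree at most $qmM\le R$. We claim that it has a zero of modulus at most $\ell:=\theta/(32R^2)$.

Suppose it does not. Fix $k$ and put $\tilde v_k:=u-\varepsilon_k(\widetilde H+\varepsilon_kI_m)^{-1}u$. The same formula with $H$ in place of $\widetilde H$ gives $v_k$. For real $|t|\le\theta$, the resolvent identity and (15) yield

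$$
|v_k(t)-\tilde v_k(t)|\le2|u||t|^q,\qquad\text{and hence}\qquad|\tilde v_k(t)|\le2|u| . \tag{16}
$$

Factoring $\varphi_k$ into linear factors shows that

$$
\tfrac12\le|\varphi_k(t)/\varphi_k(0)|\le2\qquad\text{for complex }|t|\le\ell/(2R).
$$

By Cramer's rule, $\varphi_k\tilde v_k$ is a vector polynomial of degree at most $R$. Its norm is at most $4\varphi_k(0)|u|$ for real $|t|\le\ell/(2R)$. Bernstein's inequality now gives $|\tilde v_k(t)|\le8e|u|$ on the complex disc of radius

$$
\ell/(2R^2)=R^{-7}/64\ge2/B .
$$

Let $P_k$ be the Taylor polynomial of $\tilde v_k$ at $0$ of degree $k-1$. For real $|t|\le1/B$, Cauchy's estimates and (16) give

$$
|v_k(t)-P_k(t)|\le2|u||t|^q+8e|u|\sum_{i\ge k}|Bt/2|^i\le(2+8e)|u|\,|Bt|^k\le B|Bt|^k .
$$

This holds for every $k$, so (iii) holds. That contradicts Step 2 and proves the claim.

*Step 4: the gain.* By (15) and $\widetilde H(0)=H(0)$,

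$$
\Phi(x^{j+1})-\Phi(x^j)\ge\ln\frac{\varphi(\theta\xi_j)}{\varphi(0)}-qm\theta .
$$

Apply Lemma 5.1 to $t\mapsto\varphi(\theta t)$. The conditional expectation of the right side is at least $\ln8-1-R^{-2}>1$. ∎

## 6. Iteration Complexity

For a self-concordant function, the number of damped Newton steps is bounded by a multiple of the initial gap in function value [18]. The same is true for functions of type $q$, up to a factor polynomial in $m$.

**THEOREM 6.1.** *Let $f$ have type $q$, and start Algorithm 1 at $x^0\in\Omega$. It stops almost surely, and the expected number of iterations is at most*

$$
4R^2+16\,\kappa^2\beta^{-2}R^{\gamma+2}\big(f(x^0)-\min f\big).
$$

*The returned point satisfies $|\nabla f(x)^Tu|\le\beta\,(u^T\nabla^2f(x)u)^{1/2}$ for all $u$.*

*Proof.* The last claim follows from line 2, the Cauchy–Schwarz inequality for $W$, and $W\preceq\kappa\nabla^2f(x)$.

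We first check that $u:=T\Delta x$ satisfies (12) at every random step. The first condition is line 3. The second is immediate if $W\Delta x=0$. Otherwise the Newton system was solvable, and $\lambda^2:=\Delta x^TW\Delta x>\beta^2/\kappa$. The step is random, so $f(x+u)>f(x)-\eta$. Lemma 3.3(a) then gives

$$
2\eta>-\nabla f(x)^Tu=T\lambda^2=\lambda\,(u^TWu)^{1/2}.
$$

By (8),

$$
u^T\nabla^2f(x)u\le\kappa\,u^TWu<4\kappa^2\eta^2/\beta^2=\eta R^{-\gamma}.
$$

Now divide the iterations into consecutive blocks. A block ends at a successful step, at termination, or after $R^2$ random steps, whichever comes first. Each block has at most $R^2$ iterations. Let $\sigma$ be the number of random steps in a block. Conditionally on the past, Theorem 5.3 gives $\mathbb P(\sigma=R^2)\le1/2$. So the block ends in a successful step or in termination with probability at least $1/2$. Its random steps raise $f$ by at most $R^2\theta\eta=\eta/R$ in total.

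Let $V:=f(x)-\min f+\eta$ before termination, and $V:=f(x)-\min f$ afterwards. Then $V\ge0$, and each block lowers $V$ in conditional expectation by at least $\eta/2-\eta/R\ge\eta/4$. The expected number of blocks is therefore at most $4+4(f(x^0)-\min f)/\eta$. Multiplying by $R^2$ and using (8) gives the bound. ∎

The familiar estimates for an update of $\mu$ also hold for (2) without self-concordance.

**LEMMA 6.2.** *Suppose (A1)–(A3) hold, $x\in\Omega$, and*

$$
|\nabla f_\mu(x)^Tu|\le\frac1{8q^2}\,\big(u^T\nabla^2f_\mu(x)u\big)^{1/2}\qquad\text{for all }u .
$$

*Let $\mu^+=\mu/(1+\vartheta)$ with $0<\vartheta\le1$. Then*

$$
f_0(x)-f_0^*\le2(n+1)\mu\qquad\text{and}\qquad f_{\mu^+}(x)-\min f_{\mu^+}\le1+n\vartheta^2 .
$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.1.* By Lemmas 2.1 and 3.2, Theorem 6.1 applies to every call of Algorithm 1, and $R_0$ and $\beta$ depend only on $q$. By Lemma 6.2, the returned point is $\epsilon$-optimal.

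The first call starts with gap $E_0$. Each later call starts with gap at most $1+n\vartheta^2\le2$. Since $\ln(1+\vartheta)\ge\vartheta/2$, the number of later calls is at most

$$
1+2\sqrt{n+1}\,\max\{0,\ \ln(2(n+1)\mu^0/\epsilon)\}.
$$

Adding the conditional expectations given by Theorem 6.1 yields (3). ∎

**COROLLARY 6.3.** *Let $f_0$ be a convex polynomial of degree at most $q$ on $\mathbb R^m$ with bounded sublevel sets. Let $\mu^0>0$ satisfy $\mu^0\ge f_0(x^0)-f_0^*$. Then Newton's method for $f_0$, with the step lengths and stopping rule of Algorithm 2 for $n=0$ and $\kappa=\vartheta=1$, finds an $\epsilon$-minimizer in an expected number of iterations at most*

$$
C\,m^{\gamma+2}\ln(2+\mu^0/\epsilon),
$$

*where $C$ and $\gamma$ depend only on $q$. Singular Hessians are handled as in line 2 of Algorithm 1.*

*Proof.* For $n=0$, system (5) is $\nabla^2f_0(x)\Delta x=-\nabla f_0(x)$, and $E_0\le1$. Apply Theorem 1.1. ∎

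**REMARK 6.4.** For bounded $\Omega$, the term $E_0$ is logarithmic in the usual measure of the quality of $x^0$. Suppose $\mu^0\ge f_0(x^0)-f_0^*$, and let $s>0$ be such that $x^0-s(x-x^0)\in\Omega$ for all $x\in\Omega$. Concavity gives $G(x)\preceq(1+1/s)G(x^0)$ on $\Omega$. Hence $E_0\le1+n\ln(1+1/s)$.

**REMARK 6.5.** Randomization is not invoked when the classical theory applies. Suppose $f_\mu$ is self-concordant, as it is for an SDP. Let line 4 also try $\alpha=1/(\kappa+\sqrt\kappa\,\lambda)$, where $\lambda^2=\Delta x^TW\Delta x$. By [16, Theorem 4.1.8], this step lowers $f_\mu$ by at least $s-\ln(1+s)$, where $s=\lambda/\sqrt\kappa>\beta/\kappa$. The decrease is at least $\beta^2/(4\kappa^2)$. Every step is then successful, and (3) holds deterministically without the factor $m^{\gamma+2}$.

## 7. Comparison with Backtracking

The step length rule is essential. Armijo backtracking takes the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with

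$$
f(x+\alpha\Delta x)\le f(x)+c\,\alpha\nabla f(x)^T\Delta x,
$$

where we allow any $c\in(0,1/4]$. The next example is in the spirit of the zigzag constructions of [12, 15]. Let $\tau:=2^{-L}$ for an integer $L\ge2$, and put

$$
p(y):=\tfrac1{16}\big(y^6-5y^4+15y^2-11\big).
$$

Then $p''(y)=\frac{15}{8}(y^2-1)^2$, $p(1)=0$, $p'(1)=1$ and $p(3)=28$.

**THEOREM 7.1.** *Let $f(x,y)=\frac12x^2+\Psi(y)$, where*

$$
\Psi(y)=-\ln\big(1-\tau p(y)\big)\qquad\text{or}\qquad\Psi(y)=\tau(1-\tau)p(y)+\tfrac12\tau^2y^2 .
$$

*Start Newton's method with Armijo backtracking at $(2,1)$, where $f-\min f\le3$. Then $f-\min f\ge1/2$ throughout the first $2^{L-2}$ iterations.*

*Proof.* In both cases $\Psi$ is even and convex, with

$$
\Psi'(1)=\tau,\qquad\Psi''(1)=\tau^2,\qquad\Psi(3)-\Psi(1)\ge21\tau .
$$

The initial gap is at most $2+\tau$. At a point $(x,\pm1)$ with $1\le x\le2$, the Newton direction is $(-x,\mp1/\tau)$ and the directional derivative is $-(x^2+1)$.

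The step $\alpha=4\tau$ lowers $x^2/2$ by at most $16\tau$ and raises $\Psi$ by at least $21\tau$. By convexity, every $\alpha\ge4\tau$ is rejected. The step $\alpha=2\tau$ leads to $((1-2\tau)x,\mp1)$ and lowers $f$ by

$$
2\tau(1-\tau)x^2\ge\tfrac14\cdot2\tau(x^2+1),
$$

so it is accepted. By induction, the $k$th iterate has $y=\pm1$ and $x=2(1-2\tau)^k\ge1$ for all $k\le1/(4\tau)$. ∎

The first function is the barrier (2), with $\mu=1$, of a program with one constraint of degree six. The second is a strongly convex sextic. Both have data of $O(L)$ bits. For fixed $\kappa$ and $\beta$, Theorem 6.1 bounds the expected number of iterations of Algorithm 1 on both by a constant independent of $L$.

## 8. Conclusions

For convex polynomial programs of fixed degree satisfying (A1)–(A3), the ordinary logarithmic barrier and its safeguarded $LDL^T$ directions admit a polynomial bound on the expected number of iterations from a strictly feasible start. Self-concordance is not needed, provided the step length is randomized when the line search stalls. Standard backtracking does not have this property.

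The result is theoretical. The exponent $\gamma$ produced by (10) grows faster than exponentially in $q$, and the constants in (8) are not meant for computation. The bound counts iterations in exact arithmetic, and random steps may increase the barrier function slightly. We do not know whether a deterministic or a monotone step length rule can achieve a polynomial bound, or whether the dependence on $q$ can be made polynomial.

## Appendix A. Proof of Lemma 3.2

By (A3) and convexity, $f_0$ grows at least linearly on $\Omega$ as $|x|\to\infty$, whereas $\ln\det G$ grows at most logarithmically. Also, $\det G=0$ on the boundary of $\Omega$. So $f_\mu$ has compact sublevel sets. It is smooth, and it is convex by §2.

Fix $x$ and $u$ with $S:=S(x,u)\le1/16$. A constant congruence applied to $G$ changes $f_\mu$ by a constant, so we may assume $G(x)=I_n$. For $|t|\le1$, put

$$
A(t):=G(x+tu),\qquad h(t):=f_0(x+tu)/\mu,\qquad\phi(t):=f_\mu(x+tu).
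$$

Then

$$
S=\big[h(1)+h(-1)-2h(0)\big]+\operatorname{tr}\psi(A(1))+\operatorname{tr}\psi(A(-1))+\operatorname{tr}\big(2I_n-A(1)-A(-1)\big).
$$

All four terms are nonnegative. Since $\psi(a)>1/16$ for $a\le1/2$, we have $A(\pm1)\succeq\frac12I_n$. On $[-1,1]$, concavity then gives

$$
\tfrac12I_n\preceq A(t)\preceq2I_n-A(-t)\preceq\tfrac32I_n .
$$

We compare $\phi''=h''+\operatorname{tr}(A^{-1}A'A^{-1}A')-\operatorname{tr}(A^{-1}A'')$ with the polynomial

$$
\pi(t):=h''(t)+\|A'(t)\|_F^2-\operatorname{tr}A''(t), \tag{17}
$$

whose degree is at most $2q-2$. Since $h''\ge0$ and $A''\preceq0$, we have $\frac49\pi\le\phi''\le4\pi$ on $[-1,1]$.

Write $\asymp$ for equality up to factors depending only on $q$. The equivalence of norms on polynomials of bounded degree gives

$$
S(x,tu)=t^2\int_{-1}^1(1-|s|)\,\phi''(ts)\,ds\ \asymp\ t^2\max_{|s|\le t}\pi(s),\qquad0<t\le1. \tag{18}
$$

It also shows that $\max_{|s|\le t}\pi(s)\asymp\max_j|\pi_j|t^j$, where $\pi_j$ are the coefficients of $\pi$. As $t^j\ge t^{2q-2}$ for $j\le2q-2$, this proves (7b).

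By (18) with $t=1$, each of the three nonnegative terms in (17) is at most $CS$ on $[-1,1]$, where $C$ depends only on $q$. The last of these terms is the trace norm of $A''(t)$. Repeated use of Markov's inequality gives

$$
\|A^{(j)}(0)\|_F\le C\sqrt S\quad(j\ge1),\qquad|h^{(j)}(0)|+|\operatorname{tr}A^{(j)}(0)|\le CS\quad(j\ge2).
$$

For $k\ge2$, the derivative $\phi^{(k)}(0)$ equals $h^{(k)}(0)-\operatorname{tr}A^{(k)}(0)$ plus a linear combination of traces of products of between $2$ and $k$ matrices $A^{(j)}(0)$ with $j\ge1$. The coefficients of this combination depend only on $k$. Each such trace is bounded by the product of the Frobenius norms of its factors. Since $S\le1$, (7a) follows. ∎

## Appendix B. Proof of Lemma 6.2

Let $x+u\in\Omega$ be arbitrary. Normalize $G(x)=I_n$, and define $A(t)$ and $h(t)$ on $[0,1]$ as in Appendix A. Put

$$
N(t):=I_n+tA'(0)-A(t)\succeq0,\qquad r(t):=h(t)-h(0)-th'(0)+\operatorname{tr}N(t).
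$$

Abbreviate $A:=A(1)$, $r:=r(1)$ and $s:=\|A-I_n\|_F$.

The polynomial $r(t)$ is convex on $[0,1]$ with $r(0)=r'(0)=0$, so $0\le r(t)\le r$ there. Markov's inequality, applied twice, gives $r''(0)\le4q^4r$. Also, $A'(0)=A-I_n+N(1)$ gives $\|A'(0)\|_F\le s+r$. Hence

$$
u^T\nabla^2f_\mu(x)u=\|A'(0)\|_F^2+r''(0)\le\big(s+r+2q^2\sqrt r\big)^2 .
$$

The hypothesis now gives $\nabla f_\mu(x)^Tu\ge-s/8-r/8-\sqrt r/4$. Since $\frac78r-\frac14\sqrt r\ge-\frac1{56}$, we obtain

$$
h(1)-h(0)=\nabla f_\mu(x)^Tu+r+\operatorname{tr}(A-I_n)\ge\operatorname{tr}(A-I_n)-\frac s8-\frac1{56}. \tag{19}
$$

Because $A\succ0$, we have $s\le\operatorname{tr}A+\sqrt n$. The right side of (19) is therefore at least $-2(n+1)$. This proves the first claim.

For the second claim, (19) and $\vartheta\le1$ give

$$
\begin{aligned}
f_{\mu^+}(x+u)-f_{\mu^+}(x)&=(1+\vartheta)\big(h(1)-h(0)\big)-\ln\det A\\
&\ge\Big[\tfrac12\operatorname{tr}\psi(A)+\vartheta\operatorname{tr}(A-I_n)\Big]+\Big[\tfrac12\operatorname{tr}\psi(A)-\frac s4\Big]-\frac1{28}.
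\end{aligned}
$$

For every $a>0$,

$$
\tfrac12\psi(a)+\vartheta(a-1)\ge\tfrac12\big(\ln(1+2\vartheta)-2\vartheta\big)\ge-\vartheta^2 .
$$

So the first bracket is at least $-n\vartheta^2$. The standard lower bound for the self-concordant function $-\ln\det$ [16, Theorem 4.1.7] states that $\operatorname{tr}\psi(A)\ge s-\ln(1+s)$. So the second bracket is at least $\frac12(\frac12-\ln2)>-\frac1{10}$. The sum is at least $-1-n\vartheta^2$, as required. ∎
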